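\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1 ,\, #2 \rangle}
\newcommand{\prob}[1]{\operatorname{Pr}\left[#1\right]}
\newcommand{\expect}[1]{\operatorname{E}\left[#1\right]}
\newcommand{\expectg}[2]{\operatorname{E}\left[#1 \,\middle|\, #2\right]}

\title{A short proof of the optimal high-probability bound for\\
strongly-convex stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
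\maketitle

\begin{abstract}
We revisit stochastic gradient descent on a Lipschitz, strongly-convex function, where the
output gives iterate $t$ a weight proportional to $t$. Harvey, Liaw and Randhawa (2019) proved
that this output has error $O(\log(1/\delta)/T)$ with probability $1-\delta$, by means of a
generalized Freedman inequality and an unrolled recursion for the distance to the optimum.
We give a proof that needs neither. It adds one application of Hoeffding's lemma and one of
Markov's inequality to the usual analysis in expectation. The constants are explicit, the
coefficient of $\log(1/\delta)$ depends on the noise level instead of the Lipschitz constant,
and the argument extends to subgaussian noise.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a convex function by repeatedly stepping against a
noisy estimate of a subgradient. When the function is strongly convex but not smooth, the
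error after $T$ steps depends on how the iterates are combined. \citet{LSB12} found a
particularly convenient rule: weight iterate $t$ in proportion to $t$. A telescoping sum then
shows that the expected error is $O(1/T)$, which is the optimal rate.

Someone who runs the algorithm only once also needs a tail bound. \citet{HLR19} supplied one,
but its proof is much longer than the proof in expectation. The telescoping sum leaves behind
a martingale whose variance depends on the distances from the iterates to the optimum, and
those distances depend in turn on the earlier noise. Their proof traces this dependence
through the entire run, and then resolves the circularity with a special concentration
inequality.

Is it necessary to control the distances at all? We show that it is not. The noise can have a
large effect only at an iterate that is far from the optimum, and by strong convexity such an
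iterate has a large error. So we give up half of the error at each step to pay for the noise
\emph{at that same step}. This costs a factor of two, and no circularity arises.

\paragraph{Main theoretical results.}
If $f$ is $\mu$-strongly convex and $L$-Lipschitz, and the noise has norm at most $\sigma$, we
prove that the weighted average has error at most
\[
\frac{4(L+\sigma)^2 + 8\sigma^2\log(1/\delta)}{\mu(T+1)}
\]
with probability at least $1-\delta$. This implies the main theorem of \citet{HLR19}. The
contribution is the proof, given in Section~\ref{sec:ub}. We also give short arguments for the
two companion results of that paper, a lower bound and an extension to subgaussian noise.
Neither is needed for the main theorem.

\subsection{Related Work}

The $O(1/T)$ rate in expectation was obtained with restarts by \citet{HK14}, with suffix
averaging by \citet{RSS12}, and with the weights studied here by \citet{LSB12}. The
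deterministic half of our proof is the telescoping argument of the last paper.

\paragraph{High-probability upper bounds.}
The proof of \citet{HLR19} takes four further steps after telescoping. It bounds
$\norm{x_t-x^*}$ almost surely (their Lemma~4.4). It unrolls a recursion to bound
$\norm{x_t-x^*}^2$ in terms of all earlier noise (Lemma~4.5). It rearranges and estimates the
resulting double sums, to bound the variance of the martingale by its own increments
(Lemma~4.3). Finally, it invokes the generalized Freedman inequality of \citet{HLPR19}. Our
Lemma~\ref{lem:Y} replaces all four steps, and it does not use the update rule.

Later work has mostly pursued other goals. \citet{ALBJ26} obtain time-uniform,
trajectory-dependent bounds for the weighted average; they too combine a bound on the
distances with a second bound on the weighted noise. \citet{LNNEN23} avoid the generalized
Freedman inequality for general convex functions by bounding a moment generating function
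directly. They absorb the variance into the telescoping distances, using a recursively defined
auxiliary sequence of weights. \citet{LZ24} extend that method to the last iterate, including
the strongly-convex case, where their bound for our step size has an extra factor of $\log T$.
We also bound a moment generating function directly, but with a single constant in place of
the auxiliary sequence.

\paragraph{Sources of the argument.}
The closest earlier idea is due to \citet{KT08}, who used strong convexity to bound the
variance of the martingale by the sum of the errors. They treated the uniform average, using
Freedman's inequality and a union bound over the possible sizes of the variance, and obtained
a rate of order $\log(T)/T$. \citet[Lemma~1]{DKNM26} reach a bound of that order for the
uniform average with only conditional expectations and Markov's inequality. Cancelling a
variance against a negative term inside an exponential is also a familiar device in learning
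theory; see, for example, \citet{LRS15} and \citet{HZC23}. We claim none of these ideas. Our
observation is that the cancellation works term by term for the weights $t$, simply because
$t \le T$, and that this already yields the optimal bound. We are not aware of an earlier
proof of the theorem along these lines.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\cX \subseteq \bR^n$ is closed and convex, $\norm{\cdot}$ is the Euclidean norm,
and $\Pi_\cX$ is the Euclidean projection onto $\cX$. The objective $f$ has a subgradient at
every point of $\cX$ and is $\mu$-strongly convex:
\begin{equation}
\label{eq:sc}
f(y) ~\ge~ f(x) + \inner{g}{y-x} + \frac{\mu}{2}\norm{y-x}^2
\qquad \text{for all } x,y \in \cX,\ g \in \partial f(x).
\end{equation}
Its minimizer $x^*$ over $\cX$ satisfies the standard quadratic growth inequality
\begin{equation}
\label{eq:growth}
f(x) - f(x^*) ~\ge~ \frac{\mu}{2}\norm{x-x^*}^2 \qquad \text{for all } x \in \cX.
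\end{equation}
(To verify this, let $\theta \in (0,1)$ and take a subgradient $g$ at
$w = x^* + \theta(x-x^*)$. Since $f(x^*) \le f(w)$, we have $\inner{g}{x-x^*} \ge 0$. So
\eqref{eq:sc} at $w$ gives $f(x) \ge f(x^*) + \frac{\mu}{2}(1-\theta)^2\norm{x-x^*}^2$. Let
$\theta \to 0$.)

Algorithm~\ref{alg:sgd} starts from a fixed point $x_1 \in \cX$. At step $t$, an oracle
supplies a vector $\hat g_t$. Let $\cF_t$ be the $\sigma$-field generated by
$\hat g_1,\dots,\hat g_t$, so that $x_t$ is $\cF_{t-1}$-measurable. We write
$\hat g_t = g_t - \hat z_t$, where $g_t = \expectg{\hat g_t}{\cF_{t-1}}$. The noise $\hat z_t$
thus has conditional mean zero.

\begin{algorithm}[h]
\caption{Projected SGD with the averaging rule of \citet{LSB12}.}
\label{alg:sgd}
\begin{algorithmic}[1]
\For{$t = 1,\dots,T$}
  \State $x_{t+1} \gets \Pi_\cX(x_t - \eta_t \hat g_t)$, where $\eta_t = \frac{2}{\mu(t+1)}$
\EndFor
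\State \Return $\bar x_T = \frac{2}{T(T+1)} \sum_{t=1}^T t\, x_t$
\end{algorithmic}
\end{algorithm}

\subsection{Probability tools}

Besides Markov's inequality, we need only the symmetric case of Hoeffding's lemma.

\begin{lemma}[\citealp{H63}]
\label{lem:hoeffding}
If $\norm{\hat z_t} \le \sigma$ almost surely, then every $\cF_{t-1}$-measurable vector $v$
satisfies
\begin{equation}
\label{eq:mgf}
\expectg{e^{\inner{\hat z_t}{v}}}{\cF_{t-1}} ~\le~ e^{\sigma^2\norm{v}^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c = \sigma\norm{v}$; the case $c=0$ is trivial. By convexity,
$e^y \le \cosh c + (y/c)\sinh c$ for $|y| \le c$. Put $y = \inner{\hat z_t}{v}$, take the
conditional expectation, and use $\cosh c \le e^{c^2/2}$.
\end{proof}

\section{Main results}

The following theorem is proved in Section~\ref{sec:ub}.

\begin{theorem}
\label{thm:main}
Let $f$ be $\mu$-strongly convex on $\cX$, and let $L,\sigma>0$. Suppose that, almost surely
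and for every $t$,
\begin{enumerate}
\item[(a)] $g_t \in \partial f(x_t)$ and $\norm{g_t} \le L$;
\item[(b)] $\norm{\hat z_t} \le \sigma$.
\end{enumerate}
Then for every $T \ge 1$ and $\delta \in (0,1)$, the output of Algorithm~\ref{alg:sgd}
satisfies
\[
f(\bar x_T) - f(x^*) ~\le~ \frac{4(L+\sigma)^2 + 8\sigma^2\log(1/\delta)}{\mu(T+1)}
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
Theorem~3.1 of \citet{HLR19} is the case $\sigma=1$, with the bound written as
$O\big((L\log(1/\delta)+L^2)/(\mu T)\big)$. Their proof absorbs $(L+1)^2$ into $O(L^2)$, so
this notation presumes that $L$ is bounded below, say $L \ge 1$. Theorem~\ref{thm:main} then
gives their bound with constant $16$. Some such convention is necessary for their expression
(Remark~\ref{rem:smallL}), while Theorem~\ref{thm:main} holds for every $L>0$.
\end{remark}

\begin{remark}
Assumption (b) can be relaxed to subgaussian noise; see Appendix~\ref{sec:subg}.
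\end{remark}

The dependence on $\delta$ cannot be improved. \citet{HLR19} proved this for a modified step
size. Section~\ref{sec:lb} proves the following version for Algorithm~\ref{alg:sgd} itself.

\begin{claim}
\label{clm:lb}
Suppose that $u = \log(1/(4\delta))$ lies in $(0,T]$. There is an instance satisfying the
hypotheses of Theorem~\ref{thm:main} with $\mu=\sigma=1$ and $L = \sqrt{u/(2T)}$ on which,
with probability greater than $\delta$,
\[
f(\bar x_T) - f(x^*) ~\ge~ \frac{u}{16\,T}.
\]
\end{claim}

\section{Proof of high probability upper bound}
\label{sec:ub}

Write
\[
\Delta_t = f(x_t) - f(x^*), \qquad r_t = \norm{x_t-x^*}, \qquad
d_t = \inner{\hat z_t}{x_t-x^*}.
\]
Instead of bounding the noise $\sum_t t\,d_t$ on its own, we bound twice the noise minus the
error. The lemma is proved in Subsection~\ref{sub:Y}.

\begin{lemma}
\label{lem:Y}
Let $Y_T = \sum_{t=1}^T t\,(2d_t - \Delta_t)$. With probability at least $1-\delta$, we have
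$Y_T \le \frac{4\sigma^2 T}{\mu}\log(1/\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Projecting onto $\cX$ cannot increase the distance to $x^*$, and \eqref{eq:sc} gives
$\inner{g_t}{x_t-x^*} \ge \Delta_t + \frac{\mu}{2}r_t^2$. Hence
\[
r_{t+1}^2 ~\le~ \norm{x_t - x^* - \eta_t\hat g_t}^2
~\le~ (1-\mu\eta_t)\,r_t^2 - 2\eta_t(\Delta_t - d_t) + \eta_t^2\norm{\hat g_t}^2 .
\]
Multiply by $t/\eta_t = \mu t(t+1)/2$. Since $1-\mu\eta_t = \frac{t-1}{t+1}$ and
$t\eta_t \le 2/\mu$, we get
\[
2t\,(\Delta_t - d_t) ~\le~ \frac{\mu}{2}\Big( (t-1)t\, r_t^2 - t(t+1)\, r_{t+1}^2 \Big)
+ \frac{2}{\mu}\norm{\hat g_t}^2 .
\]
Sum over $t$. The left-hand sides add up to $\sum_t t\Delta_t - Y_T$, and the distances
telescope to a non-positive number, so
\begin{equation}
\label{eq:path}
\sum_{t=1}^T t\Delta_t ~\le~ Y_T + \frac{2}{\mu}\sum_{t=1}^T \norm{\hat g_t}^2 .
\end{equation}
Now use the convexity of $f$, the bound $\norm{\hat g_t} \le L+\sigma$, and Lemma~\ref{lem:Y}.
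With probability at least $1-\delta$,
\[
f(\bar x_T) - f(x^*) ~\le~ \frac{2}{T(T+1)}\sum_{t=1}^T t\Delta_t
~\le~ \frac{8\sigma^2\log(1/\delta) + 4(L+\sigma)^2}{\mu(T+1)}. \qedhere
\]
\end{proof}

\subsection{Bounding \texorpdfstring{$Y_T$}{Y\_T}}
\label{sub:Y}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
Let $\lambda = \mu/(4\sigma^2T)$. Apply \eqref{eq:mgf} with $v = 2\lambda t\,(x_t-x^*)$, and
then use $t \le T$ and \eqref{eq:growth}:
\[
\expectg{e^{2\lambda t d_t}}{\cF_{t-1}}
~\le~ \exp\big(2\sigma^2\lambda^2t^2r_t^2\big)
~=~ \exp\Big(\lambda t \cdot \frac{t}{T} \cdot \frac{\mu}{2}r_t^2\Big)
~\le~ e^{\lambda t\Delta_t}.
\]
Since $\Delta_t$ is $\cF_{t-1}$-measurable, the $t$-th factor of
$e^{\lambda Y_T} = \prod_{t=1}^T e^{\lambda t(2d_t-\Delta_t)}$ has mean at most $1$ given
$\cF_{t-1}$. Therefore $\expect{e^{\lambda Y_T}} \le 1$, and Markov's inequality gives
$\prob{\lambda Y_T > \log(1/\delta)} \le \delta$.
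\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Lemma~\ref{lem:Y} uses only \eqref{eq:growth} and \eqref{eq:mgf}. It holds for any points
$x_t \in \cX$ that are $\cF_{t-1}$-measurable, whichever algorithm produced them.
\end{remark}

\begin{remark}
The same event controls the suffix average. By convexity, the uniform average of the iterates
with $T/2 < t \le T$ has error at most
$\frac{4}{T^2}\sum_{t=1}^T t\Delta_t \le \big(8(L+\sigma)^2+16\sigma^2\log(1/\delta)\big)/(\mu T)$.
This gives the suffix-averaging guarantee of \citet{HLPR19} for the present step size.
\end{remark}

\section{Proof of high probability lower bound}
\label{sec:lb}

The argument is a standard $\chi^2$ change of measure between a biased coin and a fair one
\citep[see][Chapter~2]{T09}.

\paragraph{The instance.}
Note that $0 < L^2 \le 1/2$. Let $f(x) = \frac12(x-L/2)^2$, $\cX = [-L/2,\,L/2]$ and $x_1=0$.
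Then $f$ is $1$-strongly convex, $|f'| \le L$ on $\cX$, and $x^* = L/2$.

\paragraph{The gradient oracle.}
Let $\xi_1,\dots,\xi_T$ be independent signs with $\prob{\xi_t=\pm1} = (1\pm L)/2$, and let
$\hat g_t = x_t - \xi_t/2$. Then $g_t = f'(x_t)$ and $|\hat z_t| = |\xi_t-L|/2 \le 1$.

\begin{proof}[Proof of Claim~\ref{clm:lb}]
Negating all the signs negates all the iterates. So the set $A$ of sign vectors for which
$\bar x_T \le 0$ has at least $2^{T-1}$ elements. Let $p(\xi)$ be the probability of the sign
vector $\xi$. By Cauchy--Schwarz,
\[
4^{T-1} ~\le~ |A|^2 ~\le~ \sum_{\xi\in A} p(\xi) \cdot \sum_{\xi \in \{\pm1\}^T}\frac{1}{p(\xi)}
~=~ \prob{A}\cdot\Big(\frac{4}{1-L^2}\Big)^T .
\]
Since $1-y > e^{-2y}$ on $(0,1/2]$, we obtain $\prob{A} > e^{-2L^2T}/4 = \delta$. On $A$, the
error is at least $L^2/8 = u/(16T)$.
\end{proof}

\begin{remark}
\label{rem:smallL}
Fix $\delta = 1/8$ and let $T \to \infty$, so that $L \to 0$. The error is at least
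$(\log 2)/(16T)$ with probability greater than $\delta$, whereas
$(L\log(1/\delta)+L^2)/T = o(1/T)$. So when $\sigma=1$, no bound of the latter form holds with
a constant that is uniform over small $L$.
\end{remark}

\appendix

\section{Subgaussian noise extension}
\label{sec:subg}

Section~\ref{sec:ub} used bounded noise twice: to obtain \eqref{eq:mgf}, and to bound
$\sum_t\norm{\hat g_t}^2$. Both uses are easy to replace. The resulting bound sharpens that of
\citet[Theorem~C.3]{HLR19}, in which $\log(1/\delta)$ multiplies $(L+\kappa)^2$.

\begin{theorem}
\label{thm:subg}
In Theorem~\ref{thm:main}, replace (b) by the assumption that, for some $\kappa>0$ and every
$t$, $\expectg{\exp(\norm{\hat z_t}^2/\kappa^2)}{\cF_{t-1}} \le 2$. Then, with probability at
least $1-\delta$,
\[
f(\bar x_T) - f(x^*) ~\le~ \frac{8L^2 + 32\kappa^2\log(2/\delta)}{\mu(T+1)} .
\]
\end{theorem}

Hoeffding's lemma is replaced by the following standard fact
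\citep[cf.][Proposition~2.5.2]{V18}.

\begin{claim}
\label{clm:subg}
Under the assumption of Theorem~\ref{thm:subg}, inequality \eqref{eq:mgf} holds with
$\sigma^2 = 2\kappa^2$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
Let $\ell = \log(2/\delta)$. By Claim~\ref{clm:subg} and the proof of Lemma~\ref{lem:Y}, we
have $Y_T \le 8\kappa^2T\ell/\mu$ except with probability $\delta/2$. Iterating the assumption
gives $\expect{\exp(\sum_{t=1}^T\norm{\hat z_t}^2/\kappa^2)} \le 2^T$. By Markov's inequality,
except with probability $\delta/2$,
\[
\sum_{t=1}^T\norm{\hat z_t}^2 ~\le~ \kappa^2(T\log 2 + \ell) ~\le~ 2\kappa^2T\ell .
\]
When both bounds hold, \eqref{eq:path} and $\norm{\hat g_t}^2 \le 2L^2+2\norm{\hat z_t}^2$ give
$\sum_t t\Delta_t \le (4L^2+16\kappa^2\ell)\,T/\mu$. Divide by $T(T+1)/2$ and use the
convexity of $f$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:subg}]
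All expectations here are conditional on $\cF_{t-1}$. Let $y = \inner{\hat z_t}{v}$,
$s = \kappa\norm{v}$ and $W = \norm{\hat z_t}^2/\kappa^2$. Then $\expect{y}=0$, $y^2 \le s^2W$
and $\expect{e^W}\le2$. We must show that $\expect{e^y} \le e^{s^2}$.

Suppose that $s \le 1$. Every real $y$ satisfies $e^y \le y + e^{y^2}$: this is clear for
$y \ge 1$, and follows from $e^y \le 1+y+y^2$ for $y \le 1$. By Jensen's inequality,
$\expect{e^y} \le \expect{e^{s^2W}} \le 2^{s^2} \le e^{s^2}$.

Suppose that $s>1$. Since $y \le (s^2+W)/2$, Jensen's inequality gives
$\expect{e^y} \le \sqrt2\, e^{s^2/2} \le e^{s^2}$.
\end{proof}

\end{document}
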